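\documentclass[12pt, fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]

\title{\bf A Short Proof of the Null Limit Theorem for a Test of Trend Change in Mean Time to Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Izadi and Fathimanesh introduced a supremum statistic for detecting a turning point in the mean time to failure under age replacement, and found its limit under exponentiality by a von Mises expansion. This note gives a simpler proof of their theorem. When time is measured by the total time on test, the process under the supremum is exactly a bounded linear transform of an empirical process of uniform variables. Donsker's theorem then gives the limit, and its covariance comes from integrating one quadratic polynomial. The limit is also identified as a scaled chi variable with three degrees of freedom.

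\medskip
\noindent{\bf Keywords}: Age replacement, Brownian bridge, IDMTTF distribution, Total time on test transform, Uniform empirical process.
\end{abstract}

\section{Introduction}

Under age replacement, a unit is renewed when it fails, and also when it reaches a prescribed age $t$ without failing. If new units have life distribution $F$ and $\overline F=1-F$, the expected time until some unit fails in service is
\[
M_F(t)=\frac{1}{F(t)}\int_0^t\overline F(x)\,dx
\]
(Barlow and Proschan, 1965). This is the mean time to failure (MTTF) of the policy. It is constant in $t$ for exponential lifetimes. To describe units for which its trend reverses once, Izadi et al.\ (2018) introduced two ageing classes.

\begin{defn}
The distribution $F$ is IDMTTF if, for some $\tau\ge0$, the function $M_F$ increases on $(0,\tau]$ and decreases on $(\tau,\infty)$. It is DIMTTF if the same holds with the two directions exchanged.
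\end{defn}

Izadi and Fathimanesh (2018) constructed a test of
\[
H_0:\ F(x)=1-e^{-\lambda x},\ x\ge 0,\ \text{ for some }\lambda>0,
\]
against
\[
H_1:\ F\text{ is IDMTTF and not exponential},
\]
together with a dual test for DIMTTF alternatives. Their main result, Theorem \ref{main} below, is the limit distribution of the test statistic under $H_0$. They compute a G\^ateaux differential, bound the remainder with the help of an $L^1$ estimate from Hawkins et al.\ (1992), and pass to the limit in a five-term functional of the empirical process. Two of these terms carry the non-integrable weight $(1-x)^{-1}$, so the passage to the limit calls for a tail estimate in addition to Donsker's theorem. That estimate and the computation of the covariance are left to the reader. Further tests against non-monotonic MTTF were given by Khan et al.\ (2021). I have not seen the text of that paper, and the original proof is the only earlier proof of Theorem \ref{main} known to me.

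The proof given here rests on a classical fact: under $H_0$, the scaled total time on test (TTT) statistics are uniform order statistics (see Barlow and Campo, 1975). Aarset (1985) used this fact in testing against bathtub failure rates. Gill (1985) treated the TTT plot by a random time change, and Hawkins and Kochar (1997) used the TTT transform in a related turning point problem. Izadi et al.\ (2018) characterized the two classes above by the same transform. Closest in method is the work of Baringhaus and Henze (2000), who showed that two statistics based on mean residual life have the null limits of the Kolmogorov--Smirnov and Cram\'er--von Mises statistics for uniform samples.

What this note adds is the identity (\ref{identity}), which shows that the statistic of Izadi and Fathimanesh is the supremum of a \emph{linear} expression on the TTT scale. The expansion, its remainder and the singular weights therefore do not arise, and the division by the sample mean needs no separate argument. The only limit theorem used is Donsker's, on which the original proof also relies.

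Section 2 recalls the statistic, proves the theorem and gives the limit law in closed form. Section 3 compares the resulting critical points with the approximate ones of Izadi and Fathimanesh.

\section{The trend change test under exponentiality}

If $F$ has a density $f$, the derivative of $M_F$ has the sign of $\omega(t)=F(t)\overline F(t)-f(t)\int_0^t\overline F(x)dx$. The test is based on the contrast $\int_0^t\omega-\int_t^\infty\omega$, written in the form
\begin{equation}\label{gamma}
\gamma(F,t)=2(1+\overline F(t))\int_0^t\overline F(x)dx-2\int_0^\infty\overline F^2(x)dx+4\int_t^\infty\overline F^2(x)dx-\mu_F,
\end{equation}
where $\mu_F=\int_0^\infty\overline F(x)dx$. Formula (\ref{gamma}) defines $\gamma(F,t)$ for every life distribution with finite mean, whether or not it has a density. For a random sample from $F$ with order statistics $X_{(1)}\le\dots\le X_{(n)}$, mean $\overline X$ and empirical distribution function $F_n$, the test rejects $H_0$ when
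\[
\gamma^*(F_n)=\frac{\sqrt n}{\overline X}\,\sup_{t\ge0}\gamma(F_n,t)
\]
is large.

Let $D[0,1]$ be the space of right-continuous functions with left limits, with the supremum norm $\|\cdot\|$, and let $I(u)=u$. Let $V_1,V_2,\dots$ be independent and uniform on $(0,1)$, and let $E_n$ be the empirical distribution function of $V_1,\dots,V_n$. Let $B$ be a Brownian bridge, that is, a continuous centred Gaussian process with covariance $\min(s,t)-st$. Donsker's theorem, in its continuous mapping form, states that
\begin{equation}\label{donsker}
\Psi\big(\sqrt n(E_n-I)\big)\stackrel{D}{\rightarrow}\Psi(B)
\end{equation}
for every $\|\cdot\|$-continuous $\Psi:D[0,1]\to\mathbb R$ for which the left side is a random variable (van der Vaart, 1998, Theorems 19.3 and 18.11).

\begin{theorem}[Izadi and Fathimanesh, 2018]\label{main}
If $H_0$ holds, then as $n\to\infty$,
\[
\gamma^*(F_n)\stackrel{D}{\rightarrow}Z=\sup_{0\le u\le1}Z(u),
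\]
where $Z(u)$ is a continuous centred Gaussian process with covariance
\begin{equation}\label{cov}
\rho(s,t)=\frac23(s^3-t^3)+\frac13,\qquad 0\le s\le t\le1.
\end{equation}
\end{theorem}

\begin{proof}
For $w\in D[0,1]$ put
\[
Lw(u)=\int_0^u\big[2w(v)-w(u)\big]dv,\qquad
\Psi(w)=\sup_{0\le u\le1}\big\{2Lw(u)-Lw(1)\big\}.
\]
The operator $L$ is linear, $LI=0$ and $\|Lw\|\le3\|w\|$. Hence $\Psi$ is Lipschitz with constant $9$. The supremum may be restricted to rational $u$, so $\Psi$ of a process with paths in $D[0,1]$ is a random variable.

\medskip
\noindent\emph{Step 1: change of time.} Define
\[
T(t)=\frac1{\overline X}\int_0^t\overline F_n(x)dx,\qquad U_i=T(X_{(i)}),\quad i=1,\dots,n,
\]
and let $G_n$ be the empirical distribution function of $U_1,\dots,U_n$. The function $T$ is continuous and piecewise linear. It increases strictly from $0$ to $1$ on $[0,X_{(n)}]$ and equals $1$ afterwards. Therefore $U_n=1$ and $F_n(t)=G_n(T(t))$ for all $t\ge0$.

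Since $2F_n(x)-F_n(t)=1+\overline F_n(t)-2\overline F_n(x)$, formula (\ref{gamma}) can be regrouped as
\[
\gamma(F_n,t)=2\int_0^t\big[2F_n(x)-F_n(t)\big]\overline F_n(x)dx-\int_0^\infty\big[2F_n(x)-1\big]\overline F_n(x)dx.
\]
The substitution $v=T(x)$, $\overline F_n(x)dx=\overline X\,dv$, turns this into
\[
\gamma(F_n,t)/\overline X=2LG_n(T(t))-LG_n(1).
\]
As $T$ takes every value in $[0,1]$ and $LI=0$, it follows that
\begin{equation}\label{identity}
\gamma^*(F_n)=\Psi\big(\sqrt n(G_n-I)\big).
\end{equation}

\medskip
\noindent\emph{Step 2: passage to the limit.} Put $S_i=n\overline XU_i$ and $S_0=X_{(0)}=0$. Then
\[
S_i-S_{i-1}=(n-i+1)(X_{(i)}-X_{(i-1)}),\qquad S_n=X_{(1)}+\dots+X_{(n)}.
\]
So $(S_1,\dots,S_n)$ is the image of the order statistics under a linear bijection of the cone $\{0<x_1<\dots<x_n\}$ onto itself. Under $H_0$ the order statistics have density proportional to $e^{-\lambda(x_1+\dots+x_n)}$ on this cone, so $(S_1,\dots,S_n)$ has density proportional to $e^{-\lambda s_n}$ there. Given $S_n$, the vector of ratios $U_i=S_i/S_n$, $i<n$, is thus uniform on $\{0<u_1<\dots<u_{n-1}<1\}$. In other words, it has the law of the order statistics of $V_1,\dots,V_{n-1}$.

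Hence $G_n$ has the law of the empirical distribution function of $V_1,\dots,V_{n-1},1$, which is uniformly within $1/n$ of $E_n$. By (\ref{identity}), $\gamma^*(F_n)$ has the law of a variable within $9/\sqrt n$ of $\Psi(\sqrt n(E_n-I))$. Now (\ref{donsker}) gives
\[
\gamma^*(F_n)\stackrel{D}{\rightarrow}\Psi(B)=\sup_{0\le u\le1}Z(u),\qquad\text{where } Z(u)=2LB(u)-LB(1).
\]

\medskip
\noindent\emph{Step 3: the covariance.} The processes $LB$ and $Z(\cdot)$ are continuous, centred and Gaussian, because $B$ is. The centred process $\xi(u)=\mathbf 1\{V_1\le u\}-u$ has the same covariance as $B$. By Fubini's theorem, $LB$ therefore has the same covariance as
\[
L\xi(u)=(u-2V_1)\mathbf 1\{V_1\le u\}.
\]
For $s\le t$ this gives
\begin{equation}\label{cube}
E\big[LB(s)\,LB(t)\big]=\int_0^s(s-2v)(t-2v)\,dv=\frac{s^3}{3}.
\end{equation}
Consequently $E[Z(s)Z(t)]=\frac13(4s^3-2s^3-2t^3+1)$, which is (\ref{cov}).
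\end{proof}

Formula (\ref{cube}) says that $LB$ is a time-changed Brownian motion. The critical points can therefore be read off from a classical distribution, which is also the one-dimensional marginal in the theorem of Pitman (1975). I recall the same limit law arising for a mean residual life statistic in Hawkins et al.\ (1992), and claim no novelty for the calculation.

\begin{cor}\label{chi}
The variable $Z$ is nonnegative and $3Z^2$ is chi-square with three degrees of freedom. With $\phi$ and $\Phi$ the standard normal density and distribution function,
\begin{equation}\label{tail}
P\{Z>c\}=2\sqrt3\,c\,\phi(\sqrt3\,c)+2\big[1-\Phi(\sqrt3\,c)\big],\qquad c\ge0.
\end{equation}
\end{cor}

\begin{proof}
By (\ref{cube}), $W(x)=\sqrt3\,LB(x^{1/3})$ is a standard Brownian motion on $[0,1]$. If $M$ is its maximum, then $R=\sqrt3\,Z=2M-W(1)$. By the reflection principle, $(M,W(1))$ has density $2(2m-w)\phi(2m-w)$ on $\{m\ge\max(0,w)\}$ (Karatzas and Shreve, 1991, Proposition 2.8.1). So $(M,R)$ has density $2r\phi(r)$ on $\{0\le m\le r\}$, and $R$ has density $2r^2\phi(r)$ for $r\ge0$. This is the chi density with three degrees of freedom, and integration by parts gives (\ref{tail}).
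\end{proof}

For DIMTTF alternatives, the statistic of Izadi and Fathimanesh is
\[
\kappa^*(F_n)=\frac{\sqrt n}{\overline X}\,\sup_{t\ge0}\{-\gamma(F_n,t)\}.
\]
Step 1 shows that $\kappa^*(F_n)=\Psi(-\sqrt n(G_n-I))$, and Step 2 then gives the null limit $\Psi(-B)$. Since $-B$ is a Brownian bridge, this limit also has the law (\ref{tail}).

\section{A numerical comparison}

Izadi and Fathimanesh (2018) obtained their large-sample critical points from the first-passage approximation of Durbin (1985). Their approximation to $P\{Z>c\}$ is exactly the first term of (\ref{tail}). The second term is positive, so tests using those points have a limiting size somewhat above the nominal level $\alpha$.

By Corollary \ref{chi}, the critical point with limiting size exactly $\alpha$ is $(\chi^2_{3,1-\alpha}/3)^{1/2}$, where $\chi^2_{3,1-\alpha}$ is the $(1-\alpha)$-quantile of the chi-square law with three degrees of freedom. Table \ref{points} compares the two choices. Its entries concern the limit law and apply to both $\gamma^*$ and $\kappa^*$. For small samples, see the simulation study of Izadi and Fathimanesh (2018).

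\begin{table}[ht]
\caption{Approximate and exact critical points of the limit law.}\label{points}
\centering
\vspace{0.3cm}
\begin{tabular}{|l|cccc|}
\hline
$\alpha$&0.01&0.025&0.05&0.1\\
\hline
Point from Durbin's approximation&1.9298&1.7453&1.5878&1.4065\\
Its limiting size, by (\ref{tail})&0.0108&0.0275&0.0560&0.1148\\
\hline
Exact point $(\chi^2_{3,1-\alpha}/3)^{1/2}$&1.9446&1.7653&1.6140&1.4435\\
\hline
\end{tabular}
\end{table}

\begin{center}{\bf References}\end{center}
{\small
\begin{description}
\item Aarset, M.V., 1985. The null distribution for a test of constant versus ``bathtub'' failure rate. \emph{Scand. J. Statist.} 12, 55--61.

\item Baringhaus, L., Henze, N., 2000. Tests of fit for exponentiality based on a characterization via the mean residual life function. \emph{Stat. Papers} 41, 225--236.

\item Barlow, R.E., Campo, R., 1975. Total time on test processes and applications to failure data analysis. In: \emph{Reliability and Fault Tree Analysis}. SIAM, Philadelphia, 451--481.

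\item Barlow, R.E., Proschan, F., 1965. \emph{Mathematical Theory of Reliability}. Wiley, New York.

\item Durbin, J., 1985. The first-passage density of a continuous Gaussian process to a general boundary. \emph{J. Appl. Probab.} 22, 99--122.

\item Gill, R.D., 1985. The total time on test plot and the cumulative total time on test statistic for a counting process. Report MS-R8501, Centrum voor Wiskunde en Informatica, Amsterdam.

\item Hawkins, D.L., Kochar, S., 1997. Inference about the transition-point in NBUE-NWUE or NWUE-NBUE models. \emph{Sankhy\={a} Ser. A} 59, 117--132.

\item Hawkins, D.L., Kochar, S., Loader, C., 1992. Testing exponentiality against IDMRL distributions with unknown change point. \emph{Ann. Statist.} 20, 280--290.

\item Izadi, M., Fathimanesh, S., 2018. Testing exponentiality against a trend change in mean time to failure in age replacement. arXiv:1810.11480.

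\item Izadi, M., Sharafi, M., Khaledi, B.-E., 2018. New nonparametric classes of distributions in terms of mean time to failure in age replacement. \emph{J. Appl. Probab.} 55, 1238--1248.

\item Karatzas, I., Shreve, S.E., 1991. \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, New York.

\item Khan, R.A., Bhattacharyya, D., Mitra, M., 2021. Exact and asymptotic tests of exponentiality against nonmonotonic mean time to failure type alternatives. \emph{Stat. Papers} 62, 3015--3045.

\item Pitman, J.W., 1975. One-dimensional Brownian motion and the three-dimensional Bessel process. \emph{Adv. Appl. Probab.} 7, 511--526.

\item van der Vaart, A.W., 1998. \emph{Asymptotic Statistics}. Cambridge University Press, Cambridge.
\end{description}
}

\end{document}
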